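# Decomposition Equivalence Beyond Maximum Likelihood

Claude

*Autonomous unpublished manuscript*

**Abstract**

Samuelson and Steiner (2025) show that, on a finite outcome space, fitting a mixture by maximum likelihood amounts to splitting the sample into subsamples of least average misfit. We determine which criteria of fit have this property. For a lower semicontinuous criterion that is quasi-convex in the model, the two problems always have the same value if and only if the criterion is convex in the sample and its conjugate satisfies the betweenness axiom. Among such criteria, under smoothness and interiority conditions and with at least three outcomes, the split obeys Bayes' rule exactly for an explicit family of rescaled $f$-divergences. Of these, only multiples of the Kullback–Leibler divergence also equate the prior with the subsample shares. Finally, with at least six outcomes, a minimum $f$-divergence estimator with analytic $f$ and $f''>0$ has locally robust types if and only if it belongs to the Cressie–Read family.

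## 1 Introduction

An analyst who infers latent types from data must decide how to measure fit. She may maximize likelihood. She may instead use the Hellinger distance because she fears outliers, or a transport cost because some errors matter more than others. Which of these choices let her read her estimate as a stable segmentation of the data?

Samuelson and Steiner (2025) answer this question for maximum likelihood. Their main result, the decomposition equivalence, identifies mixture estimation with a problem of information design. The analyst splits her sample, explains each part by one type, and minimizes the average Kullback–Leibler (KL) divergence. It follows that the estimated types survive any reweighting of the parts. Their proof rests on the chain rule, which essentially singles out KL among information divergences (Lacker, 2018).

The equivalence does not need the chain rule. Our main result, Theorem 1, gives a necessary and sufficient condition for the two problems to have the same value. It covers every criterion on a finite outcome space that is lower semicontinuous, is quasi-convex in the model, and vanishes exactly at a perfect fit. Convex conjugation turns such a criterion into a family of preferences over models. The equivalence holds exactly when the criterion is convex in the sample and these preferences satisfy *betweenness*: a mixture of two models is ranked between them.

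Under maximum likelihood, the optimal split has three further properties. We identify what each requires. The first two results assume the equivalence, at least three outcomes, and the smoothness and interiority conditions of Definition 3.

1. *Coherence of priors:* The estimated prior equals the subsample shares if the conjugate preferences satisfy the independence axiom. The converse holds under a nondegeneracy condition.

2. *Coherence of posteriors:* The split follows Bayes' rule if and only if the criterion is an outcome-dependent $f$-divergence minimized over the scale of the model. Only multiples of KL are coherent in both senses.

3. *Robustness:* The equivalence implies locally robust types whenever the misfit is finite. For $f$-divergences with analytic $f$ and $f''>0$, on at least six outcomes, there is a dichotomy. Cressie–Read estimators solve a decomposition problem. Every other estimator in the class has an instance in which its types move under a perturbation of the sample in any direction.

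Earlier work establishes the equivalence for particular criteria, as Section 4 explains. To our knowledge, the characterization, the classification of coherent criteria, and the dichotomy are new. Proofs are in the appendix.

## 2 Latent Representations

### 2.1 Learning with a General Criterion

Let $X$ be a set of $n\ge2$ outcomes. Write $\Delta$ for the distributions on $X$, $\Delta^\circ$ for those with full support, and $\mathbf 1$ for the vector of ones. Samples lie in $\Delta$. Models lie in a set $M$, which is either $\Delta$ or $\Delta^\circ$. Products and ratios of vectors are coordinatewise, and a dot denotes the inner product.

**Definition 1.** *A* criterion *is a lower semicontinuous function $D:\Delta\times M\to[0,\infty]$ such that $D(q\|p)=0$ if and only if $q=p$, and $D(q\|\cdot)$ is quasi-convex for each $q$.*

Quasi-convexity says that a mixture of two models never fits worse than both.

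The analyst has a sample $q_0$ and a nonempty compact set $\mathcal P\subseteq M$ of primitive models. A *mixture model* is a finite list $(\pi_z,p_z)_z$ of positive prior probabilities and types $p_z\in\mathcal P$. It predicts $\bar p=\sum_z\pi_zp_z$. The *model-fitting problem* is
$$V(q_0;\mathcal P)=\min_{(\pi_z,p_z)_z}D(q_0\|\bar p).\tag{1}$$

The *misspecification cost* of a sample $q$ is $c(q;\mathcal P)=\min_{p\in\mathcal P}D(q\|p)$, and a minimizer is a *best fit* for $q$. Thus $V(q_0;\mathcal P)=c(q_0;\operatorname{co}\mathcal P)$.

### 2.2 Sample Decomposition

A *decomposition* of $q_0$ is a finite list $(w_z,q_z)_z$ of shares $w_z>0$ and subsamples $q_z\in\Delta$ with $\sum_zw_zq_z=q_0$. The *sample-decomposition problem* is
$$C(q_0;\mathcal P)=\min_{(w_z,q_z)_z}\sum_zw_z\,c(q_z;\mathcal P).\tag{2}$$
We drop the argument $\mathcal P$ when it is clear.

**Definition 2.** *A criterion satisfies* decomposition equivalence *if $V(q_0;\mathcal P)=C(q_0;\mathcal P)$ for all $q_0\in\Delta$ and all nonempty compact $\mathcal P\subseteq M$.*

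For a payoff vector $u\in\mathbb R^X$, let
$$\rho(u,p)=\max_{q\in\Delta}\{u\cdot q-D(q\|p)\}.\tag{3}$$
This is the highest net payoff from distorting the model $p$ when distortions are charged their misfit. For each $u$, the function $\rho(u,\cdot)$ ranks models.

**Theorem 1** (Characterization of Decomposition Equivalence)**.** *For any criterion $D$, the following are equivalent.*

*(a) $D$ satisfies decomposition equivalence.*

*(b) $V(\cdot\,;\mathcal P)=C(\cdot\,;\mathcal P)$ whenever $\mathcal P$ has at most two elements.*

*(c) $D(\cdot\|p)$ is convex for every $p$, and $\rho$ satisfies betweenness: for all $u$, all $p_1,p_2\in M$, and all $p\in[p_1,p_2]$,*
$$\min_i\rho(u,p_i)\le\rho(u,p)\le\max_i\rho(u,p_i).\tag{4}$$

The two inequalities play different roles. The upper one makes the conjugates of $V$ and $C$ coincide. The lower one makes $V$ convex, so that it is determined by its conjugate.

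**Example 1** (Likelihood, Transport, and Recording Errors)**.** For KL, $\rho(u,p)=\ln(p\cdot e^u)$, which satisfies (4).

Next, let $d(x,y)$ be positive for $x\ne y$ and zero for $x=y$. Let $T(q,p)$ be the least expected value of $d$ over couplings of $q$ and $p$. Then $\rho(u,p)=p\cdot u^d$, where $u^d_y=\max_x\{u_x-d(x,y)\}$. So the equivalence holds for transport costs, including total variation.

Finally, an analyst who suspects recording errors may correct the sample at a cost before evaluating its likelihood:
$$D(q\|p)=\min_{m\in\Delta}\{T(q,m)+\mathrm{KL}(m\|p)\}.$$
Here $\rho(u,p)=\ln(p\cdot e^{u^d})$, and the equivalence again holds. ▲

**Example 2** (Least Squares)**.** Joint convexity does not suffice. Let $n=3$ and $D(q\|p)=\|q-p\|^2$. Let $\mathcal P$ consist of two vertices of the simplex, and let $q_0$ be the third. This sample cannot be split, so $C(q_0)=2$, whereas $V(q_0)=3/2$. ▲

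### 2.3 Optimal Latent Representations

#### 2.3.1 Robustness and Simplicity

The convexification arguments of Samuelson and Steiner now apply to every criterion that satisfies Theorem 1(c).

**Corollary 1.** *Suppose $D$ satisfies decomposition equivalence and $V(q_0)<\infty$.*

*(i) Let $(w_z,q_z)_z$ be an optimal decomposition with best fits $p_z$, and let $w'$ be any probability vector on the same labels. Then $(w'_z,q_z)_{z:w'_z>0}$ is an optimal decomposition of $q_0'=\sum_zw'_zq_z$, and some mixture of $\{p_z:w'_z>0\}$ solves (1) for $q_0'$.*

*(ii) Some optimal decomposition has at most $\min\{n,|\mathcal P|\}$ subsamples.*

#### 2.3.2 Recovering the Prior

If $D$ is also jointly convex, as in Example 1, then $D(q_0\|\sum_zw_zp_z)\le\sum_zw_zD(q_z\|p_z)$. The shares of an optimal decomposition are then an optimal prior. In general they must be adjusted, and the adjustment is explicit for smooth criteria. Gradients on the simplex are taken in its tangent space $\mathbf 1^\perp$.

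**Definition 3.** *A criterion with $M=\Delta^\circ$ is* regular *if:*

*(i) it is finite and continuously differentiable on $\Delta^\circ\times\Delta^\circ$;*

*(ii) $\nabla_pD(q\|p)\ne0$ for all distinct $q,p\in\Delta^\circ$;*

*(iii) for all $u$ and $p$, the maximizer $q^*(u,p)$ in (3) is unique and lies in $\Delta^\circ$.*

Call $(w_z,q_z)_z$ a *companion* of the mixture model $(\pi_z,p_z)_z$ if it solves (2) and each $p_z$ is a best fit for $q_z$.

**Proposition 1** (Correspondence of Solutions)**.** *Let $D$ be regular and satisfy decomposition equivalence, and let $q_0\in\Delta^\circ\setminus\operatorname{co}\mathcal P$. A mixture model solves (1) if and only if it has a companion with*
$$\pi_z\propto w_z\,\|\nabla_pD(q_z\|p_z)\|.\tag{5}$$
*For $q_0\in\operatorname{co}\mathcal P$, the same holds with $\pi=w$ in place of (5).*

A type receives more prior weight, relative to its share, when the misfit of its subsample is more sensitive to the model.

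## 3 Coherent and Robust Criteria

The *Bayes decomposition* induced by a mixture model assigns observations to types by their posterior probabilities:
$$w_zq_z(x)=q_0(x)\,p(z\mid x),\qquad p(z\mid x)=\pi_zp_z(x)/\bar p(x).$$
If $\bar p(x)=0$, we set $p(z\mid x)=\pi_z$. We first exhibit a family of criteria for which this decomposition is optimal. We then show that, with at least three outcomes, no other regular criterion satisfying the equivalence has this property.

### 3.1 Projective Divergences

For each $x$, let $f_x:[0,\infty)\to[0,\infty]$ be convex and lower semicontinuous, with $f_x(r)=0$ if and only if $r=1$. For nonnegative vectors $q$ and $m$, let
$$F(q,m)=\sum_xm(x)\,f_x\big(q(x)/m(x)\big).$$
A term with $m(x)=0$ is read as $q(x)\lim_{r\to\infty}f_x(r)/r$, and $0\cdot\infty=0$. The associated *projective divergence* is
$$D(q\|p)=\min_{\tau\ge0}F(q,\tau p).\tag{6}$$
We call a minimizer $\tau$ a *scale* for $(q,p)$.

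**Proposition 2.** *Every projective divergence is a criterion and satisfies decomposition equivalence. If $q_0\in\Delta^\circ$ and $V(q_0)<\infty$, a mixture model solves (1) if and only if it has a companion such that, for some $\tau\ge0$, each $\tau\pi_z/w_z$ is a scale for $(q_z,p_z)$. The Bayes decomposition is then such a companion.*

For $f_x(r)=r\ln r-r+1$, formula (6) gives KL, and the only scale at a finite divergence is $1$. The condition becomes $\pi=w$, which is Proposition 1 of Samuelson and Steiner.

**Example 3** (Power Divergences)**.** The family of Cressie and Read (1984) is defined by $f_\alpha''(r)=r^{\alpha-2}$ and $f_\alpha(1)=f_\alpha'(1)=0$, for $\alpha\in\mathbb R$. Let $q,p\in\Delta^\circ$ and $S=\sum_xq(x)^\alpha p(x)^{1-\alpha}$. For $\alpha\ne0,1$,
$$F(q,\tau p)=\frac{\tau^{1-\alpha}S-\alpha+(\alpha-1)\tau}{\alpha(\alpha-1)}.$$
The scale is $S^{1/\alpha}$, and $D(q\|p)=(S^{1/\alpha}-1)/(\alpha-1)$. For $\alpha=0$, the same calculation gives $D(q\|p)=1-e^{-\mathrm{KL}(p\|q)}$.

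In each case $D$ is a strictly increasing function of the usual divergence $F(q,p)$, so it selects the same mixtures. Minimum Hellinger distance ($\alpha=1/2$), minimum chi-square ($\alpha=2$), and minimum reverse KL ($\alpha=0$) are therefore all sample-decomposition problems. ▲

Projective divergences also accommodate constraints on decompositions. Extend (6) to joint distributions of $x$ and $z$ as $\min_\tau\sum_zF(w_zq_z,\tau\pi_zp_z)$. As $\pi$ ranges over all priors, $\tau\pi$ ranges over the nonnegative orthant. Minimizing over $\pi$ thus yields $\sum_zw_zD(q_z\|p_z)$ for each fixed decomposition. Hence the two constrained problems of Samuelson and Steiner's Proposition 3 have equal values for every projective divergence and every constraint set.

### 3.2 Coherence

**Definition 4.** *Let $D$ be regular and satisfy decomposition equivalence. It is* prior-coherent *if, for all $\mathcal P$ and all $q_0\in\Delta^\circ$, every optimal mixture model has a companion with $w=\pi$. It is* posterior-coherent *if the Bayes decomposition of every such model is a companion.*

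We say that $\rho$ satisfies *independence* if each $\rho(u,\cdot)$ is a strictly increasing transformation of a linear function. An *indifference set* is a nonempty level set of $\rho(u,\cdot)$.

**Theorem 2** (Classification of Coherent Criteria)**.** *Let $n\ge3$, and let $D$ be regular and satisfy decomposition equivalence.*

*(a) If $\rho$ satisfies independence, then $D$ is prior-coherent. The converse holds provided that, for each $u$, the map $q^*(u,\cdot)$ is nonconstant on every indifference set.*

*(b) $D$ is posterior-coherent if and only if it is a projective divergence.*

*(c) $D$ has both properties if and only if it is a positive multiple of KL.*

The theorem concerns a single outcome space. It assumes no symmetry, additivity, or data-processing inequality, so the additive form in (6) is a conclusion.

Part (c) needs three outcomes. When $n=2$, the indifference sets of a nonconstant $u$ are points, and both properties hold automatically by the proof of Proposition 1. The regular criterion $2-2\big(\sum_x\sqrt{q(x)p(x)}\big)^2$ from Example 3 then has both.

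### 3.3 Robustness of Minimum-Divergence Estimators

An estimator does not change when its criterion is transformed monotonically. A failure of decomposition equivalence might therefore be repaired by another criterion with the same minimizers. The estimator might also be robust for an unrelated reason. For analytic $f$-divergences on at least six outcomes, we show that neither happens outside Example 3.

Let $f$ be real-analytic on $(0,\infty)$, with $f''>0$ and $f(1)=f'(1)=0$. For compact $\mathcal P\subset\Delta^\circ$ and $q\in\Delta^\circ$, let $\hat p(q)$ minimize $\sum_xp(x)f(q(x)/p(x))$ over $\operatorname{co}\mathcal P$. The minimizer is unique by strict convexity.

**Theorem 3** (Robustness Dichotomy)**.** *Let $n\ge6$ and let $f$ be as above. The following are equivalent.*

*(a) $f$ is a positive multiple of $f_\alpha$ for some $\alpha\in\mathbb R$.*

*(b) Some criterion that is finite on $\Delta^\circ\times\Delta^\circ$ and satisfies decomposition equivalence has $\hat p(q)$ as its unique minimizer over $\operatorname{co}\mathcal P$, for all such $\mathcal P$ and $q$.*

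*(c) For all such $\mathcal P$ and all $q_0\in\Delta^\circ$ with $\hat p(q_0)\notin\mathcal P$, there are a nonzero $\delta\in\mathbf 1^\perp$ and a finite $\mathcal P'\subseteq\mathcal P$ such that $\hat p(q_0+\varepsilon\delta)\in\operatorname{co}\mathcal P'$ for all $\varepsilon$ near $0$.*

Condition (c) is a weak form of local robustness. It asks only that, when the analyst needs several types, a fixed finite list of types suffices along some line through her sample. The Jensen–Shannon and symmetrized KL estimators, for instance, fail it.

## 4 Literature

The problem and the notions of coherence, robustness, and simplicity come from Samuelson and Steiner (2025), who apply the concavification method of Kamenica and Gentzkow (2011). The double minimization behind the KL case goes back to Csiszár and Tusnády (1984), and the bound on the number of types to Lindsay (1983). Cerreia-Vioglio et al. (2020) show that entropic preferences are unchanged when the set of models is convexified, which is the upper inequality in (4) for KL.

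The closest result for another criterion is due to Streltsov et al. (2010). They prove the equivalence for the fidelity of quantum states, and they find the reweighting of shares in their application to entanglement. Its classical counterpart is $\alpha=1/2$ in Example 3. For other positive powers, the calculation in that example is essentially the identity of Sibson (1969). Csaba (2021) uses the same transformation to make $\alpha$-mutual information posterior separable. Linearity of $\rho$ for transport costs is Kantorovich duality, which Bowles and Ghoussoub (2019) develop into a theory of linear transfers. We claim no novelty for these calculations.

When $f_x$ does not depend on $x$, projective divergences are, up to boundary conventions, the penalty functions of the shortfall risk measures of Föllmer and Schied (2002); see Lacker (2018). Betweenness is studied by Dekel (1986) and Chew (1989). Weber (2006) and Delbaen et al. (2016) derive shortfall representations from it for law-invariant risk measures. Theorem 2(b) has no law invariance to draw on. It obtains additivity from Bayes' rule, by an argument in the spirit of Leontief's (1947) test for separability.

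Bloedel et al. (2026) show that Csiszár information is posterior separable only when it is mutual information. This parallels Theorem 2(c) within a family that is additive by assumption. Li and Vidyashankar (2025) extend the EM algorithm to divergence minimization, with a focus on computation and inference.

## 5 Summary

Decomposition equivalence is characterized by convexity in the sample and betweenness of the conjugate. Among regular criteria on at least three outcomes, maximum likelihood is distinguished by satisfying it together with both forms of coherence. An analyst can give up one of them and keep robust types. We do not know whether regularity can be dropped from Theorem 2, or whether Theorem 3 holds with four or five outcomes.

## A Proofs

### A.1 Proof of Theorem 1

By (3), $u\cdot p\le\rho(u,p)\le\max_xu_x$ and $\rho(u+m\mathbf 1,p)=\rho(u,p)+m$. The function $\rho$ is convex, nondecreasing, and continuous in $u$, and upper semicontinuous in $p$.

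For compact $K\subseteq M$, the function $c(\cdot\,;K)$ is lower semicontinuous, and its conjugate is $\max_{p\in K}\rho(\cdot,p)$. By Carathéodory's theorem (Rockafellar, 1970, Corollary 17.1.5), $n$ subsamples suffice in (2). Compactness then shows that the minimum in (2) is attained and that $C$ is lower semicontinuous. Since $C$ is the convex envelope of $c$, it is the biconjugate of $c$:
$$C(q)=\sup_u\Big\{u\cdot q-\max_{p\in\mathcal P}\rho(u,p)\Big\}.\tag{7}$$

We use the minimax theorem of Sion (1958). Let $K$ be compact and convex and let $Y$ be convex. If $\phi:K\times Y\to\mathbb R$ is lower semicontinuous and quasi-convex in its first argument, and upper semicontinuous and quasi-concave in its second, then $\min_K\sup_Y\phi=\sup_Y\min_K\phi$.

*(c) ⇒ (a).* Convexity and lower semicontinuity give $D(q\|p)=\sup_u\{u\cdot q-\rho(u,p)\}$. By the lower inequality in (4), the expression in braces is quasi-convex in $p$. Sion's theorem yields
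$$V(q)=\sup_u\Big\{u\cdot q-\max_{p\in\operatorname{co}\mathcal P}\rho(u,p)\Big\}.$$
By the upper inequality in (4), this equals (7).

*(a) ⇒ (b)* is immediate.

*(b) ⇒ (c).* For $\mathcal P=\{p\}$ we have $D(\cdot\|p)=C$, which is convex. Now let $\mathcal P=\{p_1,p_2\}$. The conjugates of $V$ and $C$ are $\max_{[p_1,p_2]}\rho(u,\cdot)$ and $\max_i\rho(u,p_i)$. Their equality is the upper inequality.

For the lower inequality, fix $u$ and $p\in[p_1,p_2]$, and put $m=\min_i\rho(u,p_i)$. The sets
$$S_i=\{q:c(q;[p_i,p])\le u\cdot q-m\},\qquad i=1,2,$$
are closed. Each is nonempty, since it contains the maximizers in (3) for $p_i$. Their union is $\{q:V(q)\le u\cdot q-m\}$, which is convex because $V=C$. By connectedness, they share a point $q$. The convex set $\{p':D(q\|p')\le u\cdot q-m\}$ then meets both $[p_1,p]$ and $[p,p_2]$, so it contains $p$. Hence $\rho(u,p)\ge m$. ■

### A.2 Proof of Corollary 1

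(i) Choose $\varepsilon>0$ with $\varepsilon w'\le w$. The part $(\varepsilon w'_z,q_z)_z$ of the original decomposition sums to $\varepsilon q_0'$. A cheaper decomposition of $q_0'$ could replace this part and lower the cost of $q_0$. So the reweighted decomposition is optimal. With $\mathcal P'=\{p_z:w'_z>0\}$,
$$V(q_0';\mathcal P')=C(q_0';\mathcal P')\le\sum_zw'_zD(q_z\|p_z)=C(q_0';\mathcal P)=V(q_0';\mathcal P).$$

(ii) Start from an optimal decomposition with at most $n$ subsamples, and select a best fit for each. Pool the subsamples with the same selected fit. This does not raise the cost, since $D(\cdot\|p)$ is convex. ■

### A.3 Proof of Proposition 1

Let $D$ be regular and satisfy decomposition equivalence. We first record three facts.

The map $q^*$ is continuous. Indeed, let $(u_k,p_k)\to(u,p)$ and let $q$ be a limit point of $q^*(u_k,p_k)$. Compare these maximizers with the fixed interior point $q^*(u,p)$. Lower semicontinuity of $D$ and its continuity in the interior give $u\cdot q-D(q\|p)\ge\rho(u,p)$. So $q=q^*(u,p)$.

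By the envelope theorem, $\rho$ is therefore $C^1$, with
$$\nabla_u\rho(u,p)=q^*(u,p),\qquad\nabla_p\rho(u,p)=-\nabla_pD(q\|p)\big|_{q=q^*(u,p)}.$$

Finally, $\nabla_qD(p\|p)=0$, so $q^*(u,p)=p$ if and only if $u$ is constant. Thus $\nabla_p\rho(u,p)\ne0$ for every nonconstant $u$.

Let $H(u)=\{p\in\Delta^\circ:\rho(u,p)=0\}$, and let $U$ be the set of nonconstant $u$ with $H(u)\ne\emptyset$. Write $\partial_x$ for $\partial/\partial u_x$, and $\tilde v$ for the projection of a vector $v$ onto $\mathbf 1^\perp$.

**Lemma 1.** *The set $U$ is open. There is a $C^1$ map $L:U\to\mathbb R^X$ such that $\rho(u,p)$ and $L(u)\cdot p$ have the same sign for all $p\in\Delta^\circ$, and both signs occur. Define the matrix $J=J(u)$ by $(Jp)_x=\partial_xL(u)\cdot p$. For $p\in H(u)$, there is $s(p)>0$ with*
$$\nabla_p\rho(u,p)=s(p)\tilde L(u),\qquad q^*(u,p)=s(p)Jp.\tag{8}$$

*Proof.* Fix $u\in U$. The sets $\{\rho(u,\cdot)<0\}$ and $\{\rho(u,\cdot)>0\}$ are open, and convex by (4). Since $\nabla_p\rho\ne0$, every point of $H(u)$ lies in the closure of both. Separate the two sets by a hyperplane $L(u)\cdot p=0$ with $\|L(u)\|=1$. The separation is strict on these open sets, and $H(u)$ lies in the hyperplane. This gives the sign property and determines $L(u)$ uniquely. The first identity in (8) follows, because the nonzero gradient is normal to $H(u)$ and points to the positive side.

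Choose $v\in\mathbf 1^\perp$ with $L(u)\cdot v>0$. For $p\in H(u)$, the implicit function theorem gives a $C^1$ function $\sigma$ near $u$, with $\sigma(u)=0$, such that $\rho(u',p+\sigma(u')v)=0$. So $U$ is open. Apply this to $n-1$ linearly independent points of $H(u)$. Then $L(u')$ is the oriented unit normal to $n-1$ independent $C^1$ vectors, and hence is $C^1$.

Finally, differentiate $\rho(u',p+\sigma(u')v)=0$ and $L(u')\cdot(p+\sigma(u')v)=0$ at $u$:
$$q^*(u,p)(x)+s(p)(L\cdot v)\partial_x\sigma=0,\qquad(Jp)_x+(L\cdot v)\partial_x\sigma=0.$$
The second identity follows. ■

By (8), if all $p_z$ lie in $H(u)$, then
$$q^*(u,\bar p)=\sum_z\frac{\pi_zs(\bar p)}{s(p_z)}\,q^*(u,p_z),\tag{9}$$
and the coefficients sum to one.

We now prove the proposition. If $q_0\in\operatorname{co}\mathcal P$, the optimal mixtures are those with $\bar p=q_0$, and companions are the decompositions with $q_z=p_z$. The claim follows.

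Otherwise, $V=C$ is convex and finite on $\Delta^\circ$, so it has a subgradient $u$ at $q_0$. Add a constant so that $\max_{\mathcal P}\rho(u,\cdot)=0$. Then $u\cdot q_0=V(q_0)>0$, so $u\in U$. For $p\in\operatorname{co}\mathcal P$ and $q\in\Delta$,
$$D(q\|p)\ge u\cdot q,\quad\text{with equality iff }p\in H(u)\text{ and }q=q^*(u,p).\tag{10}$$

Thus a decomposition is a companion of $(\pi_z,p_z)_z$ if and only if $p_z\in H(u)$ and $q_z=q^*(u,p_z)$ for all $z$. Likewise, the mixture is optimal if and only if $\bar p\in H(u)$ and $q_0=q^*(u,\bar p)$. Since $L(u)\cdot p\le0$ on $\mathcal P$, we have $\bar p\in H(u)$ exactly when every $p_z\in H(u)$. By (9), the mixture is therefore optimal exactly when it has a companion with $w_z\propto\pi_z/s(p_z)$. This is (5), because $\|\nabla_pD(q_z\|p_z)\|=s(p_z)\|\tilde L(u)\|$. ■

### A.4 Proof of Proposition 2

Each term of $F$ is the closed perspective of a convex function. So it is lower semicontinuous, convex, and positively homogeneous. Also, $F(q,m)=0$ exactly when $q=m$. Some $x$ has $p(x)\ge1/n$, so $F(q,\tau p)\ge(\tau/n)\min_xf_x(1/2)$ for $\tau\ge2n$. Hence the minimum in (6) is attained, $D$ is lower semicontinuous, and $D$ vanishes exactly on the diagonal.

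For quasi-convexity, let $\tau_i$ be a scale for $(q,p_i)$. The closed ray through any $p\in[p_1,p_2]$ meets the segment $[\tau_1p_1,\tau_2p_2]$. Convexity of $F$ gives $D(q\|p)\le\max_iD(q\|p_i)$.

For any decomposition with best fits $p_z$ and scales $\tau_z$, convexity gives
$$\sum_zw_zc(q_z)=\sum_zw_zF(q_z,\tau_zp_z)\ge F\Big(q_0,\sum_zw_z\tau_zp_z\Big)\ge V(q_0).\tag{11}$$
Conversely, take an optimal mixture, a scale $\tau$ for $(q_0,\bar p)$, and the Bayes decomposition. At each $x$, the pair $(w_zq_z(x),\tau\pi_zp_z(x))$ is $p(z\mid x)$ times $(q_0(x),\tau\bar p(x))$. By homogeneity,
$$V(q_0)=\sum_zF(w_zq_z,\tau\pi_zp_z)\ge\sum_{z:w_z>0}w_zD(q_z\|p_z)\ge C(q_0).\tag{12}$$
So $V=C$.

If $q_0\in\Delta^\circ$, every $w_z$ in (12) is positive. If also $V(q_0)<\infty$, equality in (12) shows that the Bayes decomposition is a companion with scales $\tau\pi_z/w_z$. Conversely, for a companion with such scales, (11) reads $V(q_0)\ge F(q_0,\tau\bar p)$. So the mixture is optimal. ■

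### A.5 Proof of Theorem 2

We repeatedly use a *two-type test*. Take $u\in U$ and distinct $p_1,p_2\in H(u)$. Let $\mathcal P=\{p_1,p_2\}$, $\pi=(1/2,1/2)$, and $q_0=q^*(u,\bar p)$. Then (10) holds. So this mixture is optimal, and every companion has $q_z=q^*(u,p_z)$.

**Part (a).** We first show that independence holds if and only if $s$ is constant on $H(u)$ for every $u\in U$. By (8), $1/s(p)=\sum_x\partial_xL(u)\cdot p$. The set $H(u)$ spans $L(u)^\perp$. So $s$ is constant on it if and only if $\sum_x\partial_xL(u)\in\operatorname{span}\{\mathbf 1,L(u)\}$, that is, if and only if $\sum_x\partial_x\tilde L(u)$ is parallel to $\tilde L(u)$.

Fix a nonconstant $u$, and let $m$ run over the range of $\rho(u,\cdot)$, which is an interval. The last condition holds at every $u-m\mathbf 1$ if and only if the direction of $\tilde L(u-m\mathbf 1)$ is constant. By (8), this means that $\nabla_p\rho(u,\cdot)$ has constant direction. That is independence for this $u$.

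Independence thus implies prior-coherence, by Proposition 1. Conversely, suppose $D$ is prior-coherent. If $q^*(u,p_1)\ne q^*(u,p_2)$, the shares in the two-type test are unique and are given by (9). Hence $s(p_1)=s(p_2)$. If $q^*(u,p_1)=q^*(u,p_2)$, the proviso supplies a third point of $H(u)$ with a different value of $q^*$, and we compare both with it. So $s$ is constant on $H(u)$.

**Part (b).** Sufficiency follows from Proposition 2. Suppose $D$ is posterior-coherent.

*Step 1: A differential system.* In the two-type test, both $q^*(u,p_1)/p_1$ and $q^*(u,p_2)/p_2$ are proportional to $q_0/\bar p$. By (8), there is therefore a positive vector $r=r(u)$ with $Jp\propto rp$ for all $p\in H(u)$. So a relatively open subset of $L(u)^\perp$ consists of eigenvectors of $\operatorname{diag}(r)^{-1}J$ with positive eigenvalues. One of the finitely many eigenspaces must contain $L(u)^\perp$. After rescaling $r$, we have $Jp=rp$ on $L(u)^\perp$. Hence there are numbers $a_x(u)$ with
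$$\partial_xL_y=r_x1_{\{x=y\}}+a_xL_y\qquad\text{for all }x,y.\tag{13}$$
The vector $L$ has entries of both signs, so each $x$ has some $y\ne x$ with $L_y\ne0$. Equation (13) then shows that $a_x$ and $r_x$ are continuous on $U$.

*Step 2: Local separability.* Let $B=\prod_xB_x\subseteq U$ be an open box, and let $\omega=\sum_xa_x\,du_x$. Consider a rectangle in $B$ with sides along two coordinate axes. Since $n\ge3$, there is a third coordinate $y$. Along the boundary of the rectangle, (13) gives $dL_y=L_y\omega$. If $L_y\ne0$ at a corner, it follows that $\oint\omega=0$. If $L_y=0$ there, then $\partial_yL_y=r_y>0$. In that case, shift the rectangle slightly in direction $y$ and pass to the limit.

So $\omega$ integrates to zero around every such rectangle. Integrating along the axes gives a $C^1$ function $\Lambda$ on $B$, unique up to a constant, with $\partial_x\Lambda=a_x$. By (13), $e^{-\Lambda}L_x$ depends on $u_x$ alone. So does its derivative, which we write as
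$$R^B_x(u_x)=e^{-\Lambda(u)}r_x(u).\tag{14}$$
This function is positive and continuous on $B_x$. If two boxes $B,B'$ intersect, their potentials differ by a constant on $B\cap B'$. Then $R^B_x/R^{B'}_x$ is constant on $B_x\cap B'_x$.

*Step 3: Global separability.* Let $W=\{u:\rho(u,p)<0\text{ for some }p\}$. This set is open and closed under lowering coordinates. It contains every nonzero $u\le0$, since $\nabla_u\rho$ is strictly positive. The bounds $u\cdot p\le\rho(u,p)\le\max_xu_x$, continuity, and Lemma 1 give
$$U=\{u\in W:\max_xu_x>0\}.$$
As $n\ge3$, the projection of $U$ on coordinate $x$ is therefore an interval $I_x=(-\infty,b_x)$ with $0<b_x\le\infty$.

For nonzero $t\in I_x$, the section $\{u\in U:u_x=t\}$ is connected. If $t>0$, any two of its points are joined through their coordinatewise minimum. If $t<0$, then for small $\varepsilon>0$ the section contains the connected set
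$$\{u:u_x=t,\ 0<\max_{y\ne x}u_y\le\varepsilon\}.$$
Every point of the section reaches this set by lowering to $\varepsilon$ its coordinates that exceed $\varepsilon$.

Let $B,B'$ be any two boxes, and let $t\in B_x\cap B'_x$ be nonzero. By connectedness, they are linked by a finite chain of successively intersecting boxes, each meeting this section. Thus $R^B_x/R^{B'}_x$ is constant near $t$. By continuity at $0$, it is constant on all of $B_x\cap B'_x$. The local functions can therefore be rescaled and joined along the interval $I_x$. We obtain a positive continuous $R_x$ on $I_x$, proportional to each $R^B_x$ on $B_x$, with $R_x(0)=1$.

Fix $p$, and let $\Gamma_p=\{u:\rho(u,p)=0\}\subseteq U\cup\{0\}$. The map $v\mapsto v-\rho(v,p)\mathbf 1$ is a $C^1$ homeomorphism from $\mathbf 1^\perp$ onto $\Gamma_p$ that fixes $0$. So $\Gamma_p\setminus\{0\}$ is connected. By (14), the ratio of any two of the numbers
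$$\frac{q^*(u,p)(x)}{p(x)R_x(u_x)},\qquad x\in X,$$
is locally constant on $\Gamma_p\setminus\{0\}$. It tends to $1$ as $u\to0$, so it equals $1$.

Put $\ell_x(t)=\int_0^tR_x$, and write $\ell(u)=(\ell_x(u_x))_x$ and $\ell'(u)=(R_x(u_x))_x$. We have shown that
$$q^*(u,p)=\frac{p\,\ell'(u)}{p\cdot\ell'(u)}\qquad\text{for }u\in\Gamma_p.\tag{15}$$
Since $q^*(u,p)$ is normal to $\Gamma_p$, the function $p\cdot\ell(u)$ is constant on $\Gamma_p$, and hence zero. Each $\ell_x$ is strictly increasing, and $u-\rho(u,p)\mathbf 1\in\Gamma_p$ for every $u$. Consequently
$$\Gamma_p=\Big\{u\in\prod_xI_x:p\cdot\ell(u)=0\Big\}.\tag{16}$$

*Step 4: Each $\ell_x$ is convex.* Fix $t,t'\in I_x$. Let $p(x)=\varepsilon$, and spread the remaining mass evenly. By (16) and $\ell_y'(0)=1$, for small $\varepsilon$ there is $u\in\Gamma_p$ with $u_x=t$ and all other coordinates equal to $-\varepsilon\ell_x(t)+o(\varepsilon)$. Define $u'$ in the same way from $t'$. Convexity of $\rho(\cdot,p)$ gives $q^*(u,p)\cdot(u'-u)\le0$. Substitute (15), divide by $\varepsilon$, and let $\varepsilon\to0$:
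$$\ell_x'(t)(t'-t)\le\ell_x(t')-\ell_x(t).$$

*Step 5: Recovering $D$.* Let $f_x(r)=\sup_{t\in I_x}\{rt-\ell_x(t)\}$ for $r\ge0$. This function is convex, lower semicontinuous, and nonnegative. It vanishes exactly at $r=\ell_x'(0)=1$.

Let $q,p\in\Delta^\circ$. Since $D(\cdot\|p)$ is convex and differentiable at $q$, we have $q=q^*(u,p)$ for some $u\in\Gamma_p$. Then $D(q\|p)=u\cdot q$. For every $\tau\ge0$,
$$F(q,\tau p)\ge u\cdot q-\tau\,p\cdot\ell(u)=u\cdot q.$$
By (15) and Step 4, equality holds at $\tau=1/(p\cdot\ell'(u))$. So (6) holds for $q\in\Delta^\circ$. Both sides are convex and lower semicontinuous in $q$, so their boundary values are limits along segments from the interior. Hence (6) holds on $\Delta$.

**Part (c).** A positive multiple of KL is projective and satisfies independence, so it has both properties.

Conversely, suppose both hold. By (15), the two subsamples in the two-type test are distinct, and their shares are proportional to $p_z\cdot\ell'(u)$. Prior-coherence makes $p\cdot\ell'(u)$ constant on $H(u)$. By (16), it follows that $\ell'(u)\in\operatorname{span}\{\mathbf 1,\ell(u)\}$ whenever $u\in\prod_xI_x$ has entries of both signs.

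Take $u_x=t>0$, $u_y=t'<0$, and all other coordinates zero. A zero coordinate exists, and it forces the coefficient on $\mathbf 1$ to be $1$. Hence
$$\frac{\ell_x'(t)-1}{\ell_x(t)}=\frac{\ell_y'(t')-1}{\ell_y(t')}\qquad\text{for all }x\ne y,\quad t'<0<t<b_x.$$
Since $n\ge3$, these equalities link all outcomes and both signs. So all the ratios equal one constant $\theta$, and $\theta\ge0$ by convexity. If $\theta=0$, then (15) gives $q^*(u,p)=p$ for a nonconstant $u$, which is impossible. Thus $\ell_x(t)=(e^{\theta t}-1)/\theta$ with $\theta>0$. By (16), $\rho(u,p)=\theta^{-1}\ln(p\cdot e^{\theta u})$. Conjugating gives $D=\mathrm{KL}/\theta$. ■

### A.6 Proof of Theorem 3

*(a) ⇒ (b)* follows from Proposition 2 and Example 3.

*(b) ⇒ (c).* Take an optimal decomposition of $q_0$. If every $q_z$ equals $q_0$, then $V(q_0)=c(q_0)$, so $\hat p(q_0)\in\mathcal P$. Otherwise, pick $q_z\ne q_0$ and let $\delta=q_z-q_0$. All shares are positive, so $q_0+\varepsilon\delta$ is a reweighting of the subsamples for $\varepsilon$ near $0$. Apply Corollary 1(i).

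*(c) ⇒ (a).* Suppose (a) fails. We construct an instance that violates (c).

Let $g(r)=rf'(r)-f(r)$, so that $g'(r)=rf''(r)>0$. The derivative of the objective in $p(x)$ is $-g(q(x)/p(x))$. Thus a point $p\in\operatorname{co}\mathcal P$ equals $\hat p(q)$ if and only if it maximizes the linear function $p'\mapsto g(q/p)\cdot p'$ over $\operatorname{co}\mathcal P$. By the maximum theorem, $\hat p$ is continuous.

*Step 1: Three likelihood ratios.* The function $g$ is not affine, since otherwise $f''\propto1/r$. Moreover, none of the functions $r$, $rg'(r)$, and $(r-1)g'(r)$ has the form $\alpha g(r)+\beta$.

- For the first, $g$ would be affine.
- For the second, differentiation gives $rg''=(\alpha-1)g'$, so $f''\propto r^{\alpha-2}$.
- For the third, differentiation gives $(r-1)g''=(\alpha-1)g'$. At $r=1$ this forces $\alpha=1$, so $g$ would be affine.

For $\mathbf r=(r_1,r_2,r_3)$, let $\nu$ be the cross product of $\mathbf 1$ and $g(\mathbf r)$. By the linear independence just shown, each of
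$$\nu\cdot\mathbf r,\qquad\sum_i\nu_ig'(r_i)r_i,\qquad\sum_i\nu_ig'(r_i)(r_i-1),\qquad g''(r_1)\tag{17}$$
is an analytic function on $(0,\infty)^3$ that is not identically zero. Fix $r_1<1<r_2<r_3$ at which all four are nonzero. Each $\nu_i$ is nonzero, since $g$ is strictly increasing.

*Step 2: Three weights.* Define
$$E=\Big\{d\in\mathbb R^3:\sum_i\nu_ig'(r_i)d_i=0\Big\},\qquad Q(d)=\sum_i\nu_ig''(r_i)d_i^2.$$
By (17), neither $\mathbf r$ nor $\mathbf r-\mathbf 1$ lies in the plane $E$.

The elements of $E$ are the vectors $d_i=(\beta+\gamma g(r_i))/g'(r_i)$. If $Q$ vanished on $E$, then $\sum_i\nu_ig''(r_i)g'(r_i)^{-2}g(r_i)^k=0$ for $k=0,1,2$. This Vandermonde system would give $g''(r_1)=0$. So $Q$ vanishes on at most two lines of $E$.

The positive probability vectors $a\in\mathbb R^3$ with $a\cdot\mathbf r=1$ form a nondegenerate segment. A vector orthogonal to two of them is proportional to $\mathbf r-\mathbf 1$. So each line of $E$ is orthogonal to at most one of them. We can therefore choose $a$ in this segment so that
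$$d\in E,\quad Q(d)=0,\quad a\cdot d=0\quad\Longrightarrow\quad d=0.\tag{18}$$

*Step 3: The instance.* Partition $X$ into blocks $X_1,X_2,X_3$, each with at least two outcomes. Choose $\bar p\in\Delta^\circ$ with block masses $a_i$. Choose $v\in\mathbb R^X$ with block sums $\nu_i$ such that $v$ and $\bar p$ are linearly independent on each block. For small $\eta>0$, the points $p^\pm=\bar p\pm\eta v$ lie in $\Delta^\circ$.

For $x\in X_i$, set $q_0(x)=r_i\bar p(x)$ and $h(x)=g(r_i)$. Then $q_0\in\Delta^\circ$ and $h\cdot v=0$. Let $\mathcal P$ be the union of two small closed Euclidean balls in $\Delta^\circ$. Place them in the half-space $\{p:h\cdot p\le h\cdot\bar p\}$, tangent to its boundary at $p^+$ and $p^-$. The optimality condition gives $\hat p(q_0)=\bar p$, and $\bar p\notin\mathcal P$.

*Step 4: No direction preserves the types.* Suppose $\delta$ and $\mathcal P'$ satisfy (c). Put $q_\varepsilon=q_0+\varepsilon\delta$ and $h_\varepsilon=g(q_\varepsilon/\hat p(q_\varepsilon))$, so that $h_\varepsilon\to h$.

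Any element of $\mathcal P'$ with positive weight in $\hat p(q_\varepsilon)$ maximizes $h_\varepsilon\cdot p$ over its ball. These maximizers converge to $p^\pm$. Since $\mathcal P'$ is finite, each such element equals $p^+$ or $p^-$ for small $\varepsilon$. A ball has a single normal direction at each boundary point, so $h_\varepsilon\in\operatorname{span}\{\mathbf 1,h\}$.

It follows that $\hat p(q_\varepsilon)=\bar p+t_\varepsilon v$ for some $t_\varepsilon$. It also follows that $q_\varepsilon/\hat p(q_\varepsilon)$ takes a constant value $r_i^\varepsilon$ on each $X_i$, with $\nu\cdot g(\mathbf r^\varepsilon)=0$. On $X_i$,
$$q_0+\varepsilon\delta=r_i^\varepsilon\,\bar p+r_i^\varepsilon t_\varepsilon\,v.$$
By linear independence, both coefficients are affine in $\varepsilon$. So there are $d,e\in\mathbb R^3$ with
$$\mathbf r^\varepsilon=\mathbf r+\varepsilon d,\qquad t_\varepsilon(\mathbf r+\varepsilon d)=\varepsilon e.\tag{19}$$
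The first two derivatives of $\nu\cdot g(\mathbf r+\varepsilon d)=0$ give $d\in E$ and $Q(d)=0$. Since $\delta$ sums to zero, $a\cdot d+\nu\cdot e=0$.

If $e=0$, then (18) gives $d=0$. So $\delta=0$, a contradiction.

If $e\ne0$, then (19) makes $\mathbf r+\varepsilon d$ proportional to $e$ for all small $\varepsilon\ne0$. So both $d$ and $e$ are proportional to $\mathbf r$. Since $\mathbf r\notin E$, we get $d=0$ and hence $\nu\cdot e=0$. This contradicts $\nu\cdot\mathbf r\ne0$. ■
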